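# Overparameterise or reparameterise? The worst-case gain of marginal over conditional augmentation

Claude

*Autonomous unpublished manuscript*

## Summary

A group of transformations of the missing data can speed up a data augmentation algorithm in two ways. Conditional augmentation chooses the transformation as a function of the parameter, and marginal augmentation integrates it out. We compare the two for an arbitrary atomless posterior, assuming that the group acts freely and that densities exist. With the Haar working prior, marginal augmentation never has the worse geometric rate.

Our main result is a converse for location and scale groups of any dimension and for compact groups. Some conditional augmentation reduces the autocovariances of bounded estimands to any fixed level within a factor $O(H\log H)$ of the relaxation time of marginal augmentation. Here $H$ is an information index, essentially the logarithm of a variance ratio. No convexity or smoothness is needed, but this is an existence result and it ignores the cost of an iteration. The factor is optimal up to powers of $\log H$, even for a scalar working parameter. For the same groups, interweaving two conditional augmentations approximates marginal augmentation arbitrarily well. Examples show that the converse fails for geometric rates, and that a matrix working parameter can give a gain exponential in $H$.

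*Some key words:* Entropy power inequality; Interweaving; Markov chain Monte Carlo; Noncentred parameterisation; Parameter expansion; Weak Poincaré inequality; Working parameter.

## 1. Introduction and overview

The speed of the data augmentation algorithm (Tanner & Wong, 1987) depends on how the missing data are represented. Meng & van Dyk (1999) distinguished two ways of improving the representation. Conditional augmentation transforms the missing data by an amount that depends on the parameter $\theta$, and is a reparameterisation. Marginal augmentation transforms them by an unidentified working parameter, and is an overparameterisation. For the $t$ model, Meng & van Dyk found numerically that the best versions of the two converge equally fast. They closed by raising the general comparison, and in particular the possibility that overparameterisation can always do what reparameterisation does.

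The two approaches have since developed largely separately. Liu & Wu (1999) and Hobert & Marchev (2008) showed that, when the transformations form a group, the Haar working prior is at least as good as any proper one. Applications range from van Dyk & Meng (2001) to Zens & Frühwirth-Schnatter (2026); Roy, Khare & Hobert (2024) give a review. Centred, noncentred and partially noncentred parameterisations were studied by Gelfand, Sahu & Carlin (1995) and Papaspiliopoulos, Roberts & Sköld (2007), with optimal choices available mainly for normal models. The closest result linking the approaches is due to Yu & Meng (2011): when the parameter space is itself a group and the prior is suitably invariant, interweaving a sufficient and an ancillary augmentation reproduces the Haar algorithm. We know of no published bound, valid for general models, on how far the best reparameterisation can fall behind.

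This paper gives such a bound and shows that it is nearly sharp. We allow both approaches the same group of transformations. Some restriction of this kind is necessary, since an unrestricted $\theta$-dependent transformation can make continuous missing data independent of $\theta$.

One direction of the comparison is then an easy consequence of known facts, and favours marginal augmentation. The other direction is the subject of the paper. A reparameterisation must use one transformation for each $\theta$, whereas the transformation that links two values of $\theta$ may vary arbitrarily with the rest of the missing data. It is not obvious that any single choice can be useful. We show that, for location, scale and compact groups, there is always one whose loss, at fixed accuracy, is nearly linear in an information index.

Section 2 states the main theorem and § 3 proves it. Section 4 gives three examples that mark its limits, and § 5 discusses the origin of the techniques. All distributions are conditional on the observed data, all spaces are standard Borel, and $c$ and $C$ denote positive absolute constants.

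## 2. The two approaches on a common footing

### 2·1. *Theoretical background*

Let $p$ be the posterior distribution of $\theta$, and let $G$ be a locally compact, second countable group. We assume that $G$ acts freely, in the sense that the missing data can be written as $(W,U)$, with $U\in G$, and the working parameter $\alpha\in G$ acts by
$$\mathscr D_\alpha(W,U)=(W,\alpha U).$$
For $G=R^k$, the product $\alpha U$ means $\alpha+U$. This case includes scale working parameters after taking logarithms. Compact examples include sign changes, permutations and rotations. We assume the following throughout.

*Condition* 1. The distribution $p$ has no atoms, and $(\theta,W,U)$ has a density with respect to the product of $p$, the distribution of $W$, and left Haar measure on $G$.

A conditional augmentation is specified by any measurable function $g$ from the parameter space to $G$. Its augmented data are
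$$Y_g=(W,\,g(\theta)U).$$
The algorithm draws $Y_g$ given $\theta$, and then $\theta$ given $Y_g$. Its transition operator $P_g$ is self-adjoint and positive semidefinite on $L^2(p)$, and
$$\langle f,(I-P_g)f\rangle=E[\operatorname{var}\{f(\theta)\mid Y_g\}].\tag{2·1}$$
Its geometric rate $\lambda(g)$ is the squared maximal correlation between $\theta$ and $Y_g$ (Liu, Wong & Kong, 1994).

Marginal augmentation with the right Haar working prior alternates between $(\theta,\alpha)$ and $(W,Z)$, where $Z=\alpha U$. The density of $Z$ given $(\theta,\alpha,W)$ is that of $U$ given $(\theta,W)$, evaluated at $\alpha^{-1}Z$. Its integral over $\alpha$ does not depend on $\theta$. The induced chain for $\theta$ is therefore the data augmentation algorithm with $W$ alone as augmented data; compare Liu & Wu (1999). Write $P^{\rm M}$ for its operator and $\lambda^{\rm M}$ for its rate, and put $\gamma=1-\lambda^{\rm M}$. Its relaxation time is $1/\gamma$.

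**Theorem 1.** *For every $g$, the operator $P_g-P^{\rm M}$ is positive semidefinite. In particular, $\lambda^{\rm M}\leqslant\lambda(g)$.*

*Proof.* Since $W$ is a function of $Y_g$, we have $E\{\operatorname{var}(f\mid Y_g)\}\leqslant E\{\operatorname{var}(f\mid W)\}$. Apply (2·1) to both algorithms. □

### 2·2. *Bounding the gain from marginal augmentation*

For the stationary chain with operator $P_g$, define
$$a_g(t)=\sup_{|f|\leqslant1}\operatorname{cov}\{f(\theta^{(0)}),f(\theta^{(t)})\},\qquad \tau_g(\varepsilon)=\inf\{t:a_g(t)\leqslant\varepsilon\}.$$
These quantities also control convergence. If the initial distribution has density at most $M$ relative to $p$, then its total variation distance from $p$ after $t$ iterations is at most $Ma_g(t)/4$, by the Cauchy–Schwarz inequality for $P_g^t$. For marginal augmentation, the analogue of $\tau_g(\varepsilon)$ is at most $\lceil\gamma^{-1}\log(1/\varepsilon)\rceil$.

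Let $h$ denote entropy with respect to Lebesgue measure when $G=R^k$, and with respect to the Haar probability measure when $G$ is compact. Define the information index
$$H=\begin{cases}\frac12\log\det(2\pi e\Sigma)-h(U\mid\theta,W)&(G=R^k),\\[2pt]-h(U\mid\theta,W)&(G\text{ compact}),\end{cases}\tag{2·2}$$
where $\Sigma=E\{\operatorname{var}(U\mid W)\}$. Put $H=\infty$ if $\Sigma$ is not finite.

The index is nonnegative, because it is the mean Kullback–Leibler divergence of the law of $U$ given $(\theta,W)$ from $N\{E(U\mid W),\Sigma\}$, or from Haar measure. In a normal model it is the conditional mutual information $I(\theta;U\mid W)$. For a finite group, $H\leqslant\log|G|$.

**Theorem 2.** *Suppose that Condition 1 holds, that $G=R^k$ or $G$ is compact, and that $H<\infty$ and $\lambda^{\rm M}<1$. For each $\varepsilon\in(0,\frac12]$ there is a conditional augmentation $g$ such that*
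$$\tau_g(\varepsilon)\leqslant C(1+H)\left\{\frac1\varepsilon+\log(1+H)\right\}\frac{\log(1/\varepsilon)}{1-\lambda^{\rm M}}.\tag{2·3}$$
*If $\theta\in R^d$ and $G=R^k$, then $g$ can be taken to be a polynomial.*

The sample size and the dimensions of $\theta$, $W$ and $G$ enter only through $H$ and $\lambda^{\rm M}$. Taking $W$ constant gives $\lambda^{\rm M}=0$, and hence a statement about noncentring alone.

**Corollary 1.** *Let the missing data be $U\in R^k$, with a density given $\theta$, and let $p$ have no atoms. Suppose that $H=\frac12\log\det\{2\pi e\operatorname{var}(U)\}-h(U\mid\theta)$ is finite. Then for each $\varepsilon\in(0,\frac12]$ some shifted augmentation $U+g(\theta)$ satisfies (2·3) with $\lambda^{\rm M}=0$.*

The index grows slowly. Let $G=R^k$, and suppose that the Fisher information about $\alpha$ in $\alpha+U$, given $(\theta,W)$, has finite posterior mean $\mathscr I$. Stam's (1959) inequality says that a density with location information matrix $F$ has entropy at least $\frac12\log\det(2\pi eF^{-1})$. By concavity of $\log\det$,
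$$H\leqslant\tfrac12\log\det(\Sigma\mathscr I).\tag{2·4}$$
Thus, if $k=1$ and $\Sigma\mathscr I$ is at most polynomial in the sample size $n$, the factor lost in (2·3) at fixed accuracy is $O(\log n\log\log n)$.

As an illustration, consider the location-scale $t$ model with $\nu$ degrees of freedom, prior $p(\mu,\log\sigma^2)\propto1$, a proper posterior, and latent weights $q_1,\ldots,q_n$. Put $U=\log\sum q_i$ and $W=q/\sum q_i$. The conditional augmentations of Meng & van Dyk (1999) take $g(\theta)$ proportional to $\log\sigma^2$, and their best marginal augmentation is $P^{\rm M}$. The variable $e^U$ is gamma distributed, with shape $n(\nu+1)/2$ given $(\theta,W)$ and shape $n\nu/2$ given $W$. With $\psi'$ the trigamma function, (2·4) gives
$$H\leqslant\tfrac12\log\{\tfrac12n(\nu+1)\psi'(n\nu/2)\},$$
which does not depend on the data and tends to $\frac12\log(1+1/\nu)$.

## 3. Constructing a conditional augmentation

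### 3·1. *A variational problem for the working prior*

We first replace $\theta$ by a variable $V$ taking finitely many values, with probabilities $p(v)>0$. We also allow $\alpha$ to be random, with a proper working prior that depends on $V$. Both changes are undone in § 3·4.

The working prior must be spread widely enough for $V$ to move freely. It must also be concentrated enough that the joint chain for $(V,\alpha)$ has no slow function. The next result says that these demands can be reconciled.

**Proposition 1.** *Let $G=R^k$ or let $G$ be compact. Suppose that $(V,W,U)$ has information index at most $H<\infty$, and that for some $\gamma\in(0,1]$*
$$E[\operatorname{var}\{f(V)\mid W\}]\geqslant\gamma\operatorname{var}\{f(V)\}$$
*for all $f$. Put $H_1=1+H$, and let $L\geqslant4$ be a power of two with $16L^2H_1\leqslant2^L$.*

*There is a proper working prior $\pi(d\alpha\mid V)$ with the following property. If $\alpha$ is drawn from it, independently of $(W,U)$ given $V$, then $X=(V,\alpha)$ and $Y=(W,\alpha U)$ satisfy*
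$$\operatorname{var}\{f(X)\}\leqslant\frac{160LH_1}{\gamma}E[\operatorname{var}\{f(X)\mid Y\}]+\frac{56}{L}\qquad(|f|\leqslant1).\tag{3·1}$$

The proof occupies §§ 3·1–3·3. Put
$$\beta=\gamma/(2LH_1).$$
When $G=R^k$, replace $U$ by $U-E(U\mid W)$. This changes neither $H$ nor the information in $Y$, and makes $\Sigma=\operatorname{var}(U)$.

We use the following inequality. Let $\alpha$ and $U$ be independent, with finite entropies and, for $G=R^k$, finite second moments. Then
$$(1+\beta)h(\alpha U)\geqslant h(\alpha)+\beta h(U)+c_\beta.\tag{3·2}$$
For $G=R^k$, this is the entropy power inequality in Lieb's (1978) form, with
$$c_\beta=\tfrac12k\{(1+\beta)\log(1+\beta)-\beta\log\beta\};$$
see Dembo, Cover & Thomas (1991). For compact $G$ it holds with $c_\beta=0$, since conditioning on either factor gives $h(\alpha U)\geqslant\max\{h(\alpha),h(U)\}$.

Let $\mathscr Q$ be the class of distributions $Q$ for $X=(V,\alpha)$ under which $\alpha$, given $V$, has a bounded density and, for $G=R^k$, finite second moments. The marginal probabilities $Q(v)$ need not equal $p(v)$, and we write $b(v)=Q(v)/p(v)$. Extend $Q$ by drawing $(W,U)$ from its posterior given $V$, independently of $\alpha$, and set $Z=\alpha U$ and $Y=(W,Z)$. Expectations without a subscript refer to the posterior.

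For a nonnegative function $r(V)$, define
$$\tilde r(W)=E\{r(V)\mid W\},\qquad D(r)=E[r(V)\log\{r(V)/\tilde r(W)\}].$$
The functional $D$ is homogeneous of degree one. Since $x\log(x/y)-x+y\geqslant(x^{1/2}-y^{1/2})^2$,
$$D(r)\geqslant E\{(r^{1/2}-\tilde r^{1/2})^2\}\geqslant E\{\operatorname{var}(r^{1/2}\mid W)\}\geqslant\gamma\operatorname{var}(r^{1/2}).\tag{3·3}$$

Let $h_v=h(U\mid W,V=v)$, which is finite. We shall nearly minimise
$$J(Q)=D(b)+(1+\beta)h_Q(Z\mid W)-h_Q(\alpha\mid V)-\beta\sum_vQ(v)h_v-c_\beta .$$
Every term is finite on $\mathscr Q$. Let $J_*$ be the infimum of $J$ over $\mathscr Q$.

**Lemma 1.** (a) *We have $J(Q)\geqslant D(b)\geqslant0$ for all $Q\in\mathscr Q$, and $J_*\leqslant\beta H$.*

(b) *Let $S$ be a binary variable generated from $X$, independently of $(W,U)$ given $X$. Let $Q_s$ be the law of $X$ given $S=s$. Then $Q_s\in\mathscr Q$ whenever $\operatorname{pr}(S=s)>0$, and*
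$$\sum_s\operatorname{pr}(S=s)J(Q_s)=J(Q)+I(S;X\mid Y)-\beta I(S;Z\mid W),\tag{3·4}$$
*where probabilities and mutual informations are computed under $Q$.*

*Proof.* Let $m(z\mid w)$ be the density of $Z$ given $W$ under $Q$. For $Q(v)>0$, put
$$j_v=-(1+\beta)E_Q\{\log m(Z\mid W)\mid V=v\}-h_Q(\alpha\mid V=v)-\beta h_v-c_\beta .$$
The cross-entropy $-E_Q\{\log m(Z\mid W)\mid V=v\}$ is at least $h_Q(Z\mid W,V=v)$. Applying (3·2) conditionally on $(V,W)$ therefore gives $j_v\geqslant0$. Hence
$$J(Q)=D(b)+\sum_vQ(v)j_v\geqslant D(b).\tag{3·5}$$

To bound $J_*$, take $b=1$ and $\alpha$ independent of $V$. For compact $G$, give $\alpha$ the Haar distribution, so that $J=-\beta h(U\mid V,W)\leqslant\beta H$. For $G=R^k$, take $\alpha\sim N(0,\Sigma/\beta)$ and write $h_\Sigma=\frac12\log\det(2\pi e\Sigma)$. Then
$$h(\alpha)=h_\Sigma-\tfrac12k\log\beta,\qquad h(Z\mid W)\leqslant h_\Sigma+\tfrac12k\log(1+1/\beta).$$
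The terms in $k$ cancel against $c_\beta$, leaving $J\leqslant\beta\{h_\Sigma-h(U\mid V,W)\}\leqslant\beta H$.

For (b), each $Q_s$ has bounded density relative to $Q$, and so lies in $\mathscr Q$. The term $D(b)$ is the divergence of the $Q$-law of $V$ from its posterior, minus the corresponding divergence for $W$. Averaging over $S$ therefore increases it by $I(S;V)-I(S;W)$. The two entropies in $J$ decrease by $I(S;Z\mid W)$ and $I(S;\alpha\mid V)$, and the remaining terms are affine in $Q$. By the chain rule, the total change is
$$I(S;X)-I(S;Y)-\beta I(S;Z\mid W).$$
Since $S$ and $Y$ are independent given $X$, the first two terms combine to give $I(S;X\mid Y)$. □

Identity (3·4) explains the choice of $J$. A slow function of $X$ yields a label $S$ with small $I(S;X\mid Y)$. If $Z$ were informative about that label, conditioning on it would reduce $J$ substantially, which is impossible near the infimum.

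### 3·2. *Controlling the marginal distribution of the parameter*

To use (3·4) we have had to let the marginal law of $V$ vary. Restoring it to $p$ could create a bottleneck wherever $b$ is large. The next lemma removes this difficulty.

**Lemma 2.** *There is a $Q\in\mathscr Q$ with $J(Q)\leqslant J_*+2\beta/L$ and $b\leqslant8$.*

*Proof.* Choose $Q$ with $J(Q)\leqslant J_*+\beta/L\leqslant\beta H_1$. Hold fixed the conditional laws of $\alpha$, and vary the weights $Q(v)$ on the support. As a function of these weights, $J$ equals
$$\sum_vQ(v)\log b(v)+(1+\beta)I(V;Y)-\beta I(V;W)$$
plus an affine function. Mutual information with a finite input is continuous on the simplex, so we may assume that the weights minimise $J$.

Within a face of the simplex, the derivative of such a mutual information with respect to $Q(v)$ is, up to a constant, the divergence of the output law given $V=v$ from the overall output law. The derivative of $J$ is therefore, up to a constant,
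$$E[\log\{b(v)/\tilde b(W)\}\mid V=v]+j_v .$$
At the minimum these numbers agree for all $v$ with $b(v)>0$. By (3·5), their $Q$-average is $J(Q)$. Since $j_v\geqslant0$,
$$E[\log\{b(v)/\tilde b(W)\}\mid V=v]\leqslant\beta H_1\qquad(b(v)>0).\tag{3·6}$$

For $i=2,4,\ldots,L$, Jensen's inequality gives $E(b^i\mid W)\geqslant\tilde b^{\,i}$. Thus, by (3·3) and (3·6),
$$\gamma\operatorname{var}(b^{i/2})\leqslant D(b^i)\leqslant iE\{b^i\log(b/\tilde b)\}\leqslant i\beta H_1E(b^i)\leqslant\tfrac12\gamma E(b^i).$$
It follows that $E(b^i)\leqslant2\{E(b^{i/2})\}^2$. Starting from $E(b)=1$, we obtain $E(b^L)\leqslant2^{L-1}$.

We now remove the large values of $b$ by one more conditioning. Put
$$u=\{b(V)/4\}^{L-1},\qquad u_0=\{\tilde b(W)/4\}^{L-1}.$$
Let $S$ indicate that a Poisson variable with mean $u$ is positive. Then
$$\delta:=\operatorname{pr}(S=1)\leqslant E_Q(u)=4^{1-L}E(b^L)\leqslant4\cdot2^{-L}\leqslant\tfrac12 .$$
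Because $S$ is generated from $V$ alone,
$$I(S;X\mid Y)=I(S;V)-I(S;Y)\leqslant I(S;V\mid W).$$
The right-hand side is at most the mean divergence of the law of $S$ given $V$ from any law that depends only on $W$. Use the law obtained by replacing $u$ with $u_0$, and bound the divergence by that between the two Poisson distributions. With (3·6) and $E(\tilde b^L)\leqslant E(b^L)$, this gives
$$\begin{aligned}I(S;X\mid Y)&\leqslant E_Q\{u\log(u/u_0)-u+u_0\}\\&=4^{1-L}\big[(L-1)E\{b^L\log(b/\tilde b)\}-E(b^L)+E(\tilde b^L)\big]\\&\leqslant4L\beta H_12^{-L}.\end{aligned}$$

Since $J(Q_1)\geqslant0$, identity (3·4) yields
$$J(Q_0)\leqslant\frac{J(Q)+4L\beta H_12^{-L}}{1-\delta}\leqslant J(Q)+16L\beta H_12^{-L}\leqslant J_*+\frac{2\beta}{L}.$$
The marginal density of $V$ under $Q_0$ is $be^{-u}/(1-\delta)$. This is at most 8, because $u\geqslant b/4$ when $b\geqslant4$. Hence $Q_0$ has both properties. □

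### 3·3. *Excluding slow functions*

*Proof of Proposition* 1. Take $Q$ from Lemma 2, and note that $J(Q)\leqslant\beta H_1=\gamma/(2L)$. Fix $f(X)$ with $|f|\leqslant1$, and write $\operatorname{var}_Q(f)=A_1+A_2+A_3$, where
$$A_1=E_Q\{\operatorname{var}_Q(f\mid Y)\},\quad A_2=E_Q[\operatorname{var}_Q\{E_Q(f\mid Y)\mid W\}],\quad A_3=\operatorname{var}_Q\{E_Q(f\mid W)\}.$$

Generate $S$ with $\operatorname{pr}(S=1\mid X)=\frac12+\frac14f(X)$. On $[\frac14,\frac34]$ the binary entropy function has second derivative between $-16/3$ and $-4$. Therefore
$$I(S;X\mid Y)\leqslant A_1/6,\qquad I(S;Z\mid W)\geqslant A_2/8.$$
The left-hand side of (3·4) is at least $J_*$, so
$$A_2\leqslant\frac{4A_1}{3\beta}+\frac{16}{L}.\tag{3·7}$$

To bound $A_3$, write $\operatorname{pr}(S=1\mid V)=\cos^2\phi(V)$, with $0\leqslant\phi\leqslant\pi/2$. Consider the planar random vector $\xi=b^{1/2}(\cos\phi,\sin\phi)$. By (3·3), the homogeneity of $D$, and both parts of Lemma 1,
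$$\gamma E\|\xi-E\xi\|^2\leqslant D(b\cos^2\phi)+D(b\sin^2\phi)\leqslant\sum_s\operatorname{pr}(S=s)J(Q_s)\leqslant\frac{\gamma}{2L}+\frac{A_1}{6}.$$
Let $\phi_0$ be the angle of $E\xi$. The distance from $\xi$ to the line spanned by $E\xi$ is $b^{1/2}|\sin(\phi-\phi_0)|$. Also, $|\cos^2\phi-\cos^2\phi_0|\leqslant|\sin(\phi-\phi_0)|$. Hence $\operatorname{var}_Q(\cos^2\phi)\leqslant E\|\xi-E\xi\|^2$. Since $W$ and $\alpha$ are independent given $V$,
$$A_3\leqslant\operatorname{var}_Q\{E_Q(f\mid V)\}=16\operatorname{var}_Q(\cos^2\phi)\leqslant\frac{8A_1}{3\gamma}+\frac8L.\tag{3·8}$$
As $\beta\leqslant\gamma\leqslant1$, inequalities (3·7) and (3·8) give
$$\operatorname{var}_Q(f)\leqslant5A_1/\beta+24/L.\tag{3·9}$$

Let $\pi(\cdot\mid v)$ be the $Q$-law of $\alpha$ given $V=v$, chosen arbitrarily where $b(v)=0$. Unsubscripted expectations now use this working prior. Relative to that joint law, $Q$ has density $b(V)\leqslant8$, so
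$$A_1\leqslant E_Q[\{f-E(f\mid Y)\}^2]\leqslant8E\{\operatorname{var}(f\mid Y)\}.$$
Moreover, $E(b)=1$ and (3·3) imply
$$E\{(1-b^{1/2})^2\}\leqslant2\operatorname{var}(b^{1/2})\leqslant2J(Q)/\gamma\leqslant1/L.$$
Using $1\leqslant2b+2(1-b^{1/2})^2$ and $|f-E_Qf|\leqslant2$, we find that
$$\operatorname{var}(f)\leqslant E\{(f-E_Qf)^2\}\leqslant2\operatorname{var}_Q(f)+\frac8L\leqslant\frac{80}{\beta}E\{\operatorname{var}(f\mid Y)\}+\frac{56}{L}.$$
This is (3·1). □

### 3·4. *From a working prior to a reparameterisation*

Partition the parameter space into finitely many cells, discard those of probability zero, and let $V$ be the cell containing $\theta$. Define the *coarsened model* by keeping $\theta\sim p$ but drawing $(W,U)$ from its law given $V$.

By Condition 1 and martingale convergence along refining partitions, the total variation distance $\Delta$ between the two joint laws of $(\theta,W,U)$ can be made arbitrarily small. The two laws of $(\theta,Y_g)$ are then within $\Delta$ for every $g$ simultaneously.

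If two joint laws are within $\Delta$, the triangle inequality shows that their corresponding conditional laws are within $2\Delta$ on average. Thus each conditional draw in a stationary algorithm adds at most $2\Delta$ to the distance between its path distributions under the two models. In particular, $a_g(t)$ changes by at most $8t\Delta$, whatever the choice of $g$.

*Proof of Theorem* 2. Let $L$ be the smallest power of two that is at least $224/\varepsilon+2\log_2H_1$. Then $16L^2H_1\leqslant2^L$. Put
$$T=160LH_1/\gamma,\qquad t=\lceil T\log(4/\varepsilon)\rceil,$$
and choose the partition so that $16t\Delta\leqslant\varepsilon/4$. Replacing $\theta$ by $V$ cannot increase $H$ or the maximal correlation with $W$. Proposition 1 therefore applies with the original values of $H$ and $\gamma$.

Since $p$ has no atoms, we can choose $g$ so that $g(\theta)$ has law $\pi(\cdot\mid v)$ given $V=v$. In the coarsened model, $X=(V,g(\theta))$ and $Y_g$ then have the joint law in Proposition 1, and $\theta$ is independent of $Y_g$ given $X$. For a function $f(\theta)$, both $\operatorname{var}(f)$ and $E\{\operatorname{var}(f\mid Y_g)\}$ exceed their values for $E(f\mid X)$ by exactly $E\{\operatorname{var}(f\mid X)\}$. Since $T\geqslant1$, the coarsened operator $P$ satisfies
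$$\operatorname{var}(f)\leqslant T\langle f,(I-P)f\rangle+\varepsilon/4\qquad(|f|\leqslant1).$$

Put $f_i=P^if$ and $v_i=\operatorname{var}(f_i)$. Then $|f_i|\leqslant1$, and positivity of $P$ gives
$$v_i-v_{i+1}=\langle f_i,(I-P^2)f_i\rangle\geqslant\langle f_i,(I-P)f_i\rangle\geqslant(v_i-\varepsilon/4)/T.$$
Hence $v_t\leqslant\varepsilon/4+e^{-t/T}\leqslant\varepsilon/2$. By reversibility, $v_t$ is the autocovariance at lag $2t$. Returning to the original model gives $a_g(2t)\leqslant3\varepsilon/4$, which proves (2·3).

Finally, let $\theta\in R^d$ and $G=R^k$. By the theorems of Lusin and Weierstrass, there are polynomials $g_i$ converging to $g$ in $p$-probability. Translation is continuous in $L^1(R^k)$, so the law of $(\theta,Y_{g_i})$ converges to that of $(\theta,Y_g)$ in total variation. The perturbation bound above then gives $a_{g_i}(2t)\leqslant\varepsilon$ for large $i$. □

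### 3·5. *Interweaving two conditional augmentations*

The loss in (2·3) arises because $g(\theta)$ is carried from one iteration to the next. Two reparameterisations can refresh one another. The interweaving algorithm of Yu & Meng (2011), based on $g_1$ and $g_2$, moves from $\theta$ to $\theta''$ as follows.

*Step* 1. Draw $(W,U)$ given $\theta$, and set $Z_1=g_1(\theta)U$.

*Step* 2. Draw $\theta'$ given $Y_{g_1}=(W,Z_1)$. Set $U'=g_1(\theta')^{-1}Z_1$ and $Z_2=g_2(\theta')U'$.

*Step* 3. Draw $\theta''$ given $Y_{g_2}=(W,Z_2)$.

**Theorem 3.** *Suppose that Condition 1 holds and that $G=R^k$ or $G$ is compact. For every $\varepsilon>0$ there are $g_1$ and $g_2$ whose interweaving kernel $P_{12}$ satisfies*
$$\int\|P_{12}(\theta,\cdot)-P^{\rm M}(\theta,\cdot)\|_{\rm TV}\,p(d\theta)\leqslant\varepsilon.$$

*Proof.* Given $\delta>0$, choose a distribution $\pi_0$ on $G$ whose mean total variation distance from its right translate by $U$ is at most $\delta$. Haar measure, or a sufficiently diffuse normal distribution, has this property. In the coarsened model, choose $(g_1,g_2)$ to have law $\pi_0\times\pi_0$ within every cell, and start with $\theta\sim p$.

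After Step 2, $(\theta',W,U')$ has the coarsened posterior law. Also, $g_2(\theta')$ has law $\pi_0$ and is independent of $(\theta,W,Z_1,g_1(\theta'))$, and hence of $(\theta,W,U')$. The law of $(\theta,W,Z_2)$ is therefore within $\delta$ of the product of the law of $(\theta,W)$ and $\pi_0$.

The same holds with $\theta$ omitted. Consequently the law of $(\theta,W,Z_2)$ is within $2\delta$ of the one obtained by drawing $Z_2$ from its law given $W$, independently of $\theta$. Under that law, Step 3 draws $\theta''$ from the posterior given $W$, independently of $\theta$, which is marginal augmentation.

The two algorithms use five conditional draws between them. In the original model the distance is therefore at most $2\delta+10\Delta$, which can be made arbitrarily small. □

## 4. Where every conditional augmentation falls short

In each example below, $W$ is independent of $\theta$, so marginal augmentation produces independent posterior draws. The lower bounds hold for all measurable $g$.

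We use one elementary fact twice. Suppose that membership of a set $A$ changes with probability at most $\eta$ in one stationary iteration. Taking $f=2\cdot1_A-1$ gives
$$a_g(t)\geqslant4p(A)\{1-p(A)\}-2t\eta.\tag{4·1}$$

### 4·1. *The loss can be nearly linear in the information index*

**Theorem 4.** *For every sufficiently large $H_0$ there is a model satisfying Condition 1, with $G=R$, $H\leqslant H_0$ and $\lambda^{\rm M}=0$, in which every conditional augmentation has*
$$\tau_g(\tfrac14)\geqslant cH_0/(\log H_0)^2.$$

*Proof.* Let $\ell\geqslant2$, $m=2^\ell$ and $B=4m^2$. Let $\theta$ be uniform on $(0,1)$, and let $V$ be the word formed by its first $\ell$ binary digits. Let $W$ be an independent uniform binary word of length $\ell$.

Number the binary words of length $\ell+1$ by $j=1,\ldots,2m$. Let $x_j(V,W)$ count the occurrences of word $j$ among the $\ell$ windows of that length in the concatenation $VW$. Define
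$$U=\sum_{j=1}^{2m}B^jx_j(V,W)+N,$$
where $N$ is an independent standard normal variable. Then
$$H\leqslant\tfrac12\log(1+\ell^2B^{4m})\leqslant Cm\ell.$$

For an integer vector $d=(d_j)$ and a word $r$ of length $\ell$, let $(\partial d)_r$ be the sum of $d_j$ over the two words beginning with $r$, plus the sum over the two words ending with $r$, modulo 2. Let $1_r$ be the indicator vector of $r$. Modulo 2,
$$\sum_r(\partial d)_r=0,\qquad\partial x(V,W)=1_V+1_W.\tag{4·2}$$
The first identity holds because each $d_j$ is counted twice. The second follows by telescoping along the windows.

Fix $g$, and consider a stationary iteration from $\theta$ to $\theta'$. Both values share the same augmented data, so
$$g(\theta')-g(\theta)=\sum_jB^jy_j+N-N',\qquad y=x(V,W)-x(V',W).$$
Here $N$ and $N'$ are each standard normal, and $\sum|y_j|\leqslant2\ell$. Since every window is uniformly distributed, $\operatorname{pr}(y_j\neq0)\leqslant\ell/m$.

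Let $\omega$ be independent and uniform on $[0,B^{2m})$, and put
$$d_j(\theta)=\lfloor B^{-j}\{g(\theta)+\omega\}\rfloor\pmod 2.$$
In passing from $\theta$ to $\theta'$, the quantity inside the floor changes by $y_j$, plus an even integer, plus an error of size at most $(2\ell+|N|+|N'|)/B$. Its fractional part is uniform and independent of the iteration. The probability that the error alters any of the $2m$ floors is therefore at most
$$2m(2\ell+2)/B=(\ell+1)/m.$$
Fix a value of $\omega$ for which this bound holds.

Outside the exceptional event, $d(\theta')=d(\theta)+y$ modulo 2. By (4·2), the vector
$$\Gamma(\theta)=\partial d(\theta)+1_V\pmod 2$$
is then unchanged. Thus $\Gamma$, and each individual $d_j$, changes with probability at most $\eta=(2\ell+1)/m$.

We claim that one of these variables determines a set $A$ with $\frac18\leqslant p(A)\leqslant\frac78$. If no value of $\Gamma$ has probability above $\frac34$, some collection of its values has probability in $[\frac14,\frac34]$, and the claim holds.

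Otherwise, let $\Gamma^*$ be the value with probability above $\frac34$. For each $j$, let $d_j^*$ be a most probable value of $d_j$. By (4·2), the coordinates of $\Gamma^*$ have odd sum and those of $\partial d^*$ have even sum. Hence $\Gamma_r^*\neq(\partial d^*)_r$ for some $r$.

The event $\{\Gamma=\Gamma^*,\,V\neq r\}$ has probability at least $\frac12$, and on it $(\partial d)_r=\Gamma_r^*\neq(\partial d^*)_r$. At most four coordinates of $d$ enter $(\partial d)_r$. For one of them, the set $A=\{d_j\neq d_j^*\}$ therefore has probability at least $\frac18$. Its probability is at most $\frac12$ by the choice of $d_j^*$, and the claim follows.

Now (4·1) gives $a_g(t)\geqslant\frac7{16}-2t\eta$, so
$$\tau_g(\tfrac14)\geqslant\frac{3m}{32(2\ell+1)}.$$
To finish, take the largest $\ell$ for which $Cm\ell\leqslant H_0$. □

Theorems 2 and 4 together determine the worst case up to logarithmic factors. For large $H_0$, taking the supremum over models satisfying Condition 1 with $G=R$, $H\leqslant H_0$ and $\lambda^{\rm M}<1$,
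$$\frac{cH_0}{(\log H_0)^2}\leqslant\sup\ (1-\lambda^{\rm M})\inf_g\tau_g(\tfrac14)\leqslant CH_0\log H_0.\tag{4·3}$$

### 4·2. *Geometric rates can differ completely*

Meng & van Dyk (1999, § 4·2) framed their comparison in terms of two minimised maximal correlations. Those quantities are sensitive to sets of arbitrarily small probability, and no analogue of Theorem 2 holds for them.

**Proposition 2.** *There is a model satisfying Condition 1, with $G=R$, $H<\frac12$ and $\lambda^{\rm M}=0$, in which $\lambda(g)=1$ for every $g$.*

*Proof.* Let $\sigma_i=2^{i^2}$ for $i\geqslant0$. Divide $(0,1)$ into intervals $\Theta_i$ of lengths $p_i\propto\sigma_i^{-3}$. Let $\theta$ be uniform, let $W$ be constant, and let $U\mid\theta\sim N(0,\sigma_i^2)$ on $\Theta_i$. Then $\operatorname{var}(U)<2$ and $H<\frac12\log2$.

Fix $g$ and put $Z=g(\theta)+U$. For $j\geqslant2$, define
$$F_j=\exp\left\{\frac{\min(|Z|,\sigma_j/j)}{j\sigma_{j-1}}\right\}.$$
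On $\Theta_i$ with $i<j$, the normal Poincaré inequality gives $\operatorname{var}(F_j\mid\theta)\leqslant j^{-2}E(F_j^2\mid\theta)$. On $\Theta_i$ with $i\geqslant j$, the variable $F_j$ equals its maximum with conditional probability at least $1-1/j$. In both cases,
$$\operatorname{var}(F_j\mid\theta)\leqslant E(F_j^2\mid\theta)/(j-1).$$

Furthermore, $E(F_j^2)\geqslant\frac12p_j\exp(4^j/j^2)\to\infty$. For every fixed $R$,
$$E(F_j)\leqslant e^R+\{E(F_j^2)\operatorname{pr}(|Z|>R)\}^{1/2}.$$
Letting $j$ and then $R$ tend to infinity shows that $\operatorname{var}(F_j)/E(F_j^2)\to1$. Hence $E\{\operatorname{var}(F_j\mid\theta)\}/\operatorname{var}(F_j)\to0$, so the maximal correlation of $\theta$ and $Z$ is one. □

### 4·3. *Matrix working parameters can gain exponentially more*

Invertible matrices serve as working parameters in mixed-effects models (van Dyk & Meng, 2001). The next example shows that Theorem 2 does not extend to this group.

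**Proposition 3.** *Let $G$ be the group of invertible $2\times2$ matrices, and define $H$ by the first line of (2·2), applied to the four entries of $U$. For every $K\geqslant3$ there is a model satisfying Condition 1, with $H\leqslant8\log K+C$ and $\lambda^{\rm M}=0$, in which $\tau_g(\frac14)\geqslant K/32$ for every $g$.*

*Proof.* Let $\theta$ be uniform on $(0,1)$, let $V$ indicate that $\theta>\frac12$, and let $W$ be an independent uniform angle. Let $A_W$ be the symmetric matrix with eigenvalue $K$ in direction $W$ and eigenvalue $1/K$ in the perpendicular direction. Put $U=A_W^V\xi$, where $\xi$ is independent and uniform on the operator-norm ball $\|\xi-I\|\leqslant1/K$.

The entries of $U$ are bounded by $2K$. Since $\det A_W=1$, we have $h(U\mid\theta,W)=h(\xi)=-4\log K+\text{constant}$. This gives the bound on $H$.

Consider a stationary iteration with $V=1$ and $V'=0$. Writing $\alpha=g(\theta)$ and $\alpha'=g(\theta')$, we have $\alpha A_W=\alpha'\xi'\xi^{-1}$, where $\|\xi'\xi^{-1}-I\|\leqslant3/K$. Therefore
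$$\|\alpha A_W\|\leqslant2\|\alpha'\|,\qquad\|\alpha'A_W^{-1}\|\leqslant\|\alpha\|+3\|\alpha'\|.$$
According to which of $\|\alpha\|$ and $\|\alpha'\|$ is larger, it follows that
$$\|\alpha A_W\|\leqslant2\|\alpha\|\qquad\text{or}\qquad\|\alpha'A_W^{-1}\|\leqslant4\|\alpha'\|.$$

Each of $\alpha$ and $\alpha'$, taken separately, is independent of $W$. If $\phi$ is a leading right singular direction of $\alpha$, then $\|\alpha A_W\|\geqslant K\|\alpha\||\cos(W-\phi)|$. The first event thus has probability at most $2/K$, and similarly the second has probability at most $4/K$. By reversibility, $\operatorname{pr}(V\neq V')\leqslant12/K$. Inequality (4·1) now gives $a_g(t)\geqslant1-24t/K$. □

## 5. Discussion

### 5·1. *Connections with some other methods*

Several ingredients of the proofs have precedents. Splitting a graph until its pieces mix rapidly, at a logarithmic cost, is the idea of expander decomposition (Kannan, Vempala & Vetta, 2004). Identity (3·4) plays a similar role, with the entropy of the working parameter in place of the logarithm of the number of vertices. It also resembles the convex-envelope description of strong data processing inequalities in Anantharam et al. (2013).

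The moment recursion in Lemma 2 is of the kind used by Aida & Stroock (1994). Inequality (3·1) is a weak Poincaré inequality at one level of accuracy (Röckner & Wang, 2001). Replacing a random choice by a function of an atomless variable goes back to Dvoretzky, Wald & Wolfowitz (1951). The parity coordinates in Theorem 4 are related to the walls in the modulo-2 graph covers of Arzhantseva, Guentner & Špakula (2012).

### 5·2. *Overparameterise or reparameterise?*

Theorem 1 supports the preference for overparameterisation suggested by Meng & van Dyk (1999), and § 4 shows that the advantage can be arbitrarily large. For location, scale and compact groups, however, Theorem 2 limits that advantage at fixed accuracy. When $H$ is moderate, some reparameterisation mixes in a moderate multiple of the relaxation time of marginal augmentation, however poor the familiar parameterisations may be.

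The reparameterisations constructed here are not proposed for use. They depend on the whole posterior and on the required accuracy, and they may oscillate rapidly, so drawing $\theta$ given $Y_g$ may be expensive. For these groups, a main practical merit of marginal augmentation is that it attains its speed without any such search.

Three questions remain open. The two sides of (4·3) differ by a factor $(\log H_0)^3$. We have not determined the best dependence on $\varepsilon$ in (2·3). Finally, we do not know how the comparison changes when $g$ must have bounded degree, or when both conditional draws must be cheap.
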